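# Single-item Lot-sizing with Constant Capacity and Start-up Time: a Short Proof of an $O(T^4)$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-item lot-sizing over $T$ periods with linear production and holding costs, set-up and start-up costs, a constant capacity, and a constant start-up time of at most one period. The initial stock is a decision variable. Vanderbeck solved this problem in $O(T^6)$ time, and in $O(T^4)$ time under Wagner-Whitin costs. We give a short, self-contained proof that $O(T^4)$ time suffices without the Wagner-Whitin condition. It uses one recursion over an explicit list of cumulative supply levels and needs no regeneration intervals. Under the same assumptions for each item, the argument solves the single-mode problem with a fixed number $n$ of items in $O(T^{3n+1})$ time. Vanderbeck's conjecture that this problem is NP-hard is therefore false unless P = NP.

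---

A filling line has to be flushed and adjusted before it can run a new product, and the hours this takes come out of that period's output. The planner must choose between long runs, which build up stock, and frequent restarts, which waste capacity. Vanderbeck (1997) treated this situation by column generation, pricing out one product at a time. His method rests on the result that the one-product problem is polynomially solvable when the capacity and the start-up time do not vary.

Each period $t=1,\dots,T$ has a demand $d_t\ge 0$, a capacity $C_t$, and a start-up time $L_t$, measured in lost output, with $0\le L_t\le C_t$. The unit production, unit holding, set-up and start-up costs are $p_t$, $h_t$, $f_t$ and $g_t$. Initial stock is bought at $h_0$ per unit. Costs may have any sign. The variables are the production $x_t$, the closing stock $s_t$, the set-up indicator $y_t$ and the start-up indicator $z_t$. With $y_0=0$, the single-item problem is

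$$[SILCST]\qquad \min\ \ h_0s_0+\sum_{t=1}^T\,(p_tx_t+h_ts_t+f_ty_t+g_tz_t) \tag{1}$$

subject to

$$s_{t-1}+x_t=d_t+s_t \qquad \forall t \tag{2}$$

$$0\le x_t\le C_ty_t-L_tz_t \qquad \forall t \tag{3}$$

$$z_t=y_t(1-y_{t-1}),\quad y_t\in\{0,1\} \qquad \forall t \tag{4}$$

$$s_0,\dots,s_{T-1}\ge 0,\quad s_T=0. \tag{5}$$

For binary variables, (4) is equivalent to Vanderbeck's constraints $y_t-y_{t-1}\le z_t\le\min\{y_t,1-y_{t-1}\}$. In the multi-item problem $LCST$, each item $i=1,\dots,n$ has its own data and its own copy of (2)–(5). The costs are added, and the items are linked only by the single-mode constraints $\sum_i y^i_t\le 1$ for all $t$.

Except in Proposition 1, we *assume that $C_t=C$ and $L_t=L$ for all $t$*, with constants that may depend on the item. Our main result, Proposition 4, is that $SILCST$ can then be solved in $O(T^4)$ time, where time counts arithmetic operations and comparisons. This implies both of Vanderbeck's bounds. The proof occupies Sections 2, 4.1 and 4.2. The only outside facts it uses are that a linear function on a polytope has an optimal vertex and that $N$ numbers can be sorted in $O(N\log N)$ time.

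## 1 Literature

Florian and Klein (1971) showed that an extreme solution of the capacitated problem splits, at the periods of zero stock, into *regeneration intervals* with at most one fractional production each. Vanderbeck (1997) extends this to start-up times. For every interval and every number of start-ups, he runs a dynamic program whose states count the productions of each kind. A second recursion joins the intervals, and a third handles the initial stock. This takes $O(T^6)$ time. A further recursion gives $O(T^4)$ under the Wagner-Whitin condition $p_t+h_t\ge p_{t+1}$. We know of no other proof of these bounds.

Our method comes from work on models without start-up times. Kırca (1990) runs a dynamic program over candidate levels of cumulative production. Shaw and Wagelmans (1998) use the linearity of production costs to speed up a pseudo-polynomial recursion. For piecewise linear production costs with a fixed number $m$ of stationary breakpoints, Ou (2017) obtains $O(T^{m+2}\log T)$ time with a range-minimum data structure, and Papadopoulos (2024) removes the logarithm.

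The closest work is that of Mehiri, Absi and Suzanne (2026). They formulate a model with production bounds given in advance, no start-ups and no initial stock. They prove the regeneration property, derive forward and backward grids of cumulative production from it, and enclose these in a grid of polynomial size when the bounds have suitable additive structure. They then evaluate each stage of a dynamic program in time linear in the size of the sorted grid.

We share this plan and do not claim it as new. We shorten it by grouping the periods differently: we cut the horizon at the fractional productions instead of at the zero stocks. The perturbation argument of Florian and Klein then gives the final list of levels in one paragraph, initial stock included, and replaces the three structural steps just described. For the linear-time evaluation we use the block method of van Herk (1992) and Gil and Werman (1993), adapted to unequally spaced points. It needs only running minima.

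## 2 Modelling Issues

Let $D_t=d_1+\dots+d_t$, with $D_0=0$. We describe a plan by its set-ups $y$ and its *levels*

$$X_t=s_0+x_1+\dots+x_t,\qquad t=0,\dots,T,$$

so that $x_t=X_t-X_{t-1}$ and $s_t=X_t-D_t$. The available capacity $u$ and the fixed cost $\phi_t$ of period $t$ depend only on the pair $(a,b)=(y_{t-1},y_t)$:

| $(a,b)$ | $(0,0)$ or $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|
| $u(a,b)$ | $0$ | $C-L$ | $C$ |
| $\phi_t(a,b)$ | $0$ | $f_t+g_t$ | $f_t$ |

Problem $SILCST$ now asks for a binary vector $y$ and levels $X$ that minimise

$$h_0X_0+\sum_{t=1}^T\big[\,p_t(X_t-X_{t-1})+h_t(X_t-D_t)+\phi_t(y_{t-1},y_t)\,\big] \tag{6}$$

subject to

$$0\le X_t-X_{t-1}\le u(y_{t-1},y_t),\qquad t=1,\dots,T, \tag{7}$$

$$X_t\ge D_t,\qquad t=0,\dots,T, \tag{8}$$

$$X_T=D_T. \tag{9}$$

For fixed $y$, let $P(y)$ be the set defined by (7)–(9). It is bounded, because $0\le X_0\le\dots\le X_T=D_T$, and it contains $(D_T,\dots,D_T)$. Since (6) is affine in $X$ and there are finitely many $y$, the problem has an optimal solution $(y,X)$ in which $X$ is a vertex of $P(y)$.

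## 3 Complexity Issues

Vanderbeck complements his algorithm by showing that neither stationarity assumption can be dropped. We do not use this fact, but include it for completeness. The reduction is that of Florian, Lenstra and Rinnooy Kan (1980), with simplified costs and with Vanderbeck's device of inserting expensive periods.

**Proposition 1** *$SILCST$ is NP-hard with varying capacities and zero start-up times, and also with a constant capacity and varying start-up times. Both statements hold when the only non-zero costs are $h_0$ and the set-up costs.*

Take a SUBSET SUM instance with positive integers $q_1,\dots,q_m$ and target $Q$. Let $T=2m$, with $d_T=Q$ and no other demand. Let $h_0=2$, $f_{2j-1}=q_j$ and $f_{2j}=Q+1$. In periods $2j-1$ and $2j$, use capacity $q_j$ and start-up time $0$ for the first statement. For the second, use capacity $C=\max_k q_k$ and start-up time $C-q_j$.

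A plan of cost at most $Q$ has no set-up in an even period. Each of its set-ups is therefore a start-up, and a set-up in period $2j-1$ provides capacity $q_j$. If these capacities sum to $R$, the plan costs $2s_0+R$, and feasibility requires $s_0+R\ge Q$. Hence $s_0=0$ and $R=Q$. Conversely, a subset with sum $Q$ gives a plan of cost $Q$. ∎

Table 1 shows the results for stationary data.

| Problem | Vanderbeck (1997) | This paper |
|---|---|---|
| one item, Wagner-Whitin costs | $O(T^4)$ | $O(T^4)$ |
| one item, general linear costs | $O(T^6)$ | $O(T^4)$ |
| fixed number $n$ of items | open, conjectured NP-hard | $O(T^{3n+1})$ |

Table 1: Complexity with constant capacities and constant start-up times $L\le C$.

## 4 Solution Approach

### 4.1 Levels of extreme solutions

Define the set

$$\Gamma=\{\,D_r+\alpha C+\beta L\ :\ r\in\{0,\dots,T\},\ \ \alpha,\beta\in\{-T,\dots,T\}\,\}.$$

It has $O(T^3)$ elements and does not depend on $y$.

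**Proposition 2** *For every $y$, every coordinate of every vertex of $P(y)$ belongs to $\Gamma$.*

Let $X$ be a vertex. Cut the sequence $0,1,\dots,T$ between $t-1$ and $t$ whenever both inequalities in (7) are strict, and let $I$ be one of the resulting intervals. Suppose that $X_t>D_t$ for all $t\in I$. Then $T\notin I$, by (9). Adding the same $\varepsilon$ to all $X_t$ with $t\in I$ changes a difference $X_t-X_{t-1}$ only at a cut, where (7) is strict. The new point thus lies in $P(y)$ for all small $\varepsilon$ of either sign, which is impossible at a vertex. Hence $X_r=D_r$ for some $r\in I$. Consecutive levels within $I$ differ by $0$, $C$ or $C-L$, and every index of $I$ is at most $T$ steps from $r$. So $X_t\in\Gamma$ for all $t\in I$. ∎

### 4.2 Dynamic Program for the single-item problem

By Section 2 and Proposition 2, we may require all levels to lie in $\Gamma$, which we sort once in $O(T^3\log T)$ time.

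For $b\in\{0,1\}$ and $X\in\Gamma$, consider the plans for periods $0,\dots,t$ that have all their levels in $\Gamma$, satisfy (7) and (8) up to period $t$, and end with $y_t=b$ and $X_t=X$. Let $V_t(b,X)$ be the least cost of such a plan, or $\infty$ if there is none. Thus $V_t(b,X)=\infty$ whenever $X<D_t$. Initially,

$$V_0(0,X)=h_0X\quad (X\ge 0),\qquad V_0(1,X)=\infty .$$

For $t\ge1$ and $X\ge D_t$, conditioning on $y_{t-1}=a$ and $X_{t-1}=X'$ gives

$$V_t(b,X)=h_t(X-D_t)+p_tX+\min_{a\in\{0,1\}}\Big\{\phi_t(a,b)+\min_{\substack{X'\in\Gamma\\ X-u(a,b)\le X'\le X}}\big[V_{t-1}(a,X')-p_tX'\big]\Big\}. \tag{10}$$

The optimal value is $\min_b V_T(b,D_T)$, and an optimal plan is recovered by tracing back the minimisers.

This already proves Vanderbeck's general bound. Indeed, the inner minimum ranges over a window of length at most $C$. For each pair $(r,\beta)$, such a window contains at most two of the points $D_r+\alpha C+\beta L$. Scanning these $O(T^2)$ points for each of the $O(T^4)$ states takes $O(T^6)$ time.

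To reach $O(T^4)$, note that the expression in square brackets does not depend on $X$. For fixed $t$, $a$ and $b$, we need the minima of a single list over windows of equal length.

**Observation 3** *Given $\gamma_1<\dots<\gamma_N$, values $w_1,\dots,w_N\in\mathbb{R}\cup\{\infty\}$ and $u\ge0$, the $N$ minima*

$$\mu_j=\min\{\,w_i:\gamma_j-u\le\gamma_i\le\gamma_j\,\}$$

*and indices attaining them can be computed in $O(N)$ time.*

Divide the points into blocks from left to right. Each block starts at the first unassigned point $\gamma$ and contains all the points in $[\gamma,\gamma+u]$. Let $A_j$ be the minimum of $w$ from the start of the block of $j$ up to $j$, and let $B_j$ be the minimum from $j$ to the end of its block. One pass in each direction computes these running minima and indices attaining them. A third pass finds, for every $j$, the first index $\ell(j)$ of its window, since $\ell(j)$ is non-decreasing in $j$.

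Let the block of $j$ start at $\gamma$. Since $\gamma_j-u\le\gamma$, the window of $j$ contains this block up to $j$. If there is a preceding block, starting at $\gamma^-$, then $\gamma_j-u\ge\gamma-u>\gamma^-$, so the window reaches no further back than that block. Hence $\mu_j=A_j$ if $\ell(j)$ is in the block of $j$, and $\mu_j=\min\{A_j,B_{\ell(j)}\}$ otherwise. ∎

Each of the $T$ stages of (10) applies Observation 3 four times, once for each pair $(a,b)$, with $N=|\Gamma|=O(T^3)$. This establishes our main result.

**Proposition 4** *With a constant capacity $C$ and a constant start-up time $0\le L\le C$, problem $SILCST$ can be solved in $O(T^4)$ time for arbitrary costs $h_0$, $p_t$, $h_t$, $f_t$ and $g_t$.*

For rational data, the numbers computed are levels and partial plan costs, up to a few additional terms. They have polynomial length, so the algorithm is also polynomial in the bit model.

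### 4.3 Dynamic Program for a fixed number of items

The single-mode constraints involve only the set-ups. Once these are fixed, $LCST$ separates into one linear program per item. By Proposition 2, some optimal solution therefore has all the levels of item $i$ in the corresponding set $\Gamma^i$.

A state now consists of the item $j\in\{0,\dots,n\}$ that is set up, where $0$ means none, and a vector $X\in\Gamma^1\times\dots\times\Gamma^n$. Define $V_t(j,X)$ as before, so that it is infinite unless $X^i\ge D^i_t$ for all $i$. When these inequalities hold, put $H_t(X)=\sum_i h^i_t(X^i-D^i_t)$. Then $V_0(0,X)=H_0(X)$ and $V_0(j,X)=\infty$ for $j\ge1$. For $t\ge1$ and $j\ge1$,

$$V_t(0,X)=H_t(X)+\min_{0\le k\le n} V_{t-1}(k,X),$$

$$V_t(j,X)=H_t(X)+p^j_tX^j+\min_{0\le k\le n}\Big\{\phi^j_t(\delta_{kj},1)+\min_{X'}\big[V_{t-1}(k,X')-p^j_tX'^{\,j}\big]\Big\}.$$

Here $\delta_{kj}$ is $1$ if $k=j$ and $0$ otherwise. The vector $X'$ agrees with $X$ outside coordinate $j$, and $X'^{\,j}$ ranges over the points of $\Gamma^j$ in $[X^j-u^j(\delta_{kj},1),\,X^j]$. The optimal value is $\min_j V_T(j,(D^1_T,\dots,D^n_T))$.

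For fixed $t$, $j$, $k$ and fixed values of the other $n-1$ coordinates, Observation 3 gives all the inner minima in $O(|\Gamma^j|)$ time. For fixed $n$, a stage thus takes $O(T^{3n})$ time, and we obtain the following.

**Corollary 5** *For any fixed number $n$ of items, with constant capacities $C^i$ and constant start-up times $0\le L^i\le C^i$, problem $LCST$ can be solved in $O(T^{3n+1})$ time.*

This settles the open entry in Table 2 of Vanderbeck (1997). The NP-hardness conjectured in Section 3 of that paper would imply P = NP.

## 5 Final Remarks

Proposition 2 and recursion (10) take the place of the four recursions of the original proof and give its general bound directly. Observation 3 then gives, for all linear costs, the bound previously obtained under the Wagner-Whitin condition.

The algorithm adapts readily to branch-and-price. Dual prices on the single-mode constraints change only $f_t$, and fixing a set-up variable deletes states. To forbid initial stock, one keeps only the state $X=0$ at $t=0$. This is valid because the equation $X_0=0$ defines a face of $P(y)$, so Proposition 2 still applies.

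We have not implemented the algorithm, and Corollary 5 is mainly of theoretical interest because its exponent grows with $n$. We leave open whether Wagner-Whitin costs allow a bound below $O(T^4)$.
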